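# Partition-based state estimation of large-scale systems: the critical communication speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast subsystems must communicate for each to estimate its own state with an error bound independent of the size of the network. The systems are discrete-time and uniformly Lipschitz, with local outputs, known local inputs, additive noise and local state constraints. The graph is arbitrary, and messages travel $c\ge1$ hops per sampling period. Let $h(s)$ be the detectability exponent of the whole network in a maximum norm that discounts distance at rate $s$. For $c>1$, a robustly exponentially stable estimator with size-independent constants exists if and only if $\sup_{s\ge0}(h(s)-cs)<0$, and this supremum is the logarithm of the optimal convergence rate. A version of the condition with constants uniform in $s$ settles $c=1$. The converse allows unlimited memory and message size, and a constrained moving horizon scheme comes arbitrarily close to the optimal rate. For unconstrained linear systems the condition is a weighted Hautus test, which gives an explicit critical speed on homogeneous lattices.

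## 1 Introduction

In power, transport and process networks, each subsystem often has to estimate its own state from local sensors and from messages relayed by its neighbors. The available methods differ greatly in how much they communicate. Farina, Ferrari-Trecate and Scattolini [1, 2] introduced three partition-based moving horizon estimation (PMHE) schemes for linear systems. The first, PMHE1, exchanges data with neighbors once per sampling period, and the other two communicate all-to-all. Their convergence, like that of the Kalman-type scheme in [3], is proved under sufficient conditions that limit the coupling. Iterative schemes [4] make many exchanges per period. These results do not say how many exchanges a given plant needs.

For one fixed detectable linear network on a strongly connected graph, a single exchange is enough if every node may keep a copy of the whole state [5]. The noise gain can then grow with the number of subsystems, so for large-scale systems the question is whether it can be kept bounded.

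Several partial answers are known. Spatial decay of centralized solutions justifies local approximations when the communication radius is large enough [6, 7]. Small-gain conditions certify detectability of nonlinear networks [8]. When messages are at least as fast as the plant, linear design is convex [9, 10], but its feasibility must be assumed or tested. For spatially invariant linear systems there are rank tests for observers with unlimited communication [11] and with the quarter-plane causality of 2D systems [12]. The last test is the closest earlier result, and for chains the existence criterion in Theorem 3 is of the same type.

In this paper we give an exact answer that needs neither linearity, spatial invariance, weak coupling nor local observability. The assumptions are uniform Lipschitz bounds, local outputs, and at least one exchange per period along every coupling arc. For speeds $c>1$, Theorem 1 shows that size-independent robust exponential stability is achievable exactly when $c$ exceeds

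$$c^*=\max\Big\{1,\ \sup_{s>0}\frac{h(s)}{s}\Big\}.$$

This formula applies when $h$ is negative at some $s>0$. Otherwise no finite speed suffices. The exponent $h$ describes a centralized detectability property and involves no restriction on communication. The theorem also gives the optimal rate at each admissible speed $c>1$, and an exact existence condition for $c=1$. Theorems 2 and 3 make the results explicit for unconstrained linear systems.

The link between robust estimation and incremental input/output-to-state stability comes from the centralized theory [13, 14]. Exponential weights are a standard localization device [15], and ratios of growth to steepness are familiar from front propagation [16]. The main new step is Lemma 2, which combines many weighted estimates into one that uses only the data that arrive in time.

**Notation.** The maximum norm of a real or complex vector is $|\cdot|$, and $\|\cdot\|$ is the induced matrix norm. Bold symbols stack the variables of all subsystems. An empty maximum of nonnegative numbers is zero.

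## 2 Partitioned systems

A network consists of finitely many subsystems, which are the nodes of a directed graph $(\mathcal V,\mathcal E)$. An arc $(j,i)$ means that $j$ can send messages to $i$. Let $\mathcal N_i=\{i\}\cup\{j:(j,i)\in\mathcal E\}$. Let $d(j,i)$ be the length of a shortest path from $j$ to $i$, or $\infty$ if there is none. Subsystem $i$ is described by

$$x^{[i]}_{t+1}=f^{[i]}(\mathbf x_t)+u^{[i]}_t+w^{[i]}_t,\qquad y^{[i]}_t=g^{[i]}(x^{[i]}_t)+v^{[i]}_t,\qquad x^{[i]}_t\in\mathbb X_i. \tag{1}$$

The set $\mathbb X_i\subseteq\mathbb R^{n_i}$ is closed and nonempty, $\mathbb X=\prod_i\mathbb X_i$, and $y^{[i]}_t\in\mathbb R^{p_i}$. The input $u^{[i]}$ is arbitrary and known to subsystem $i$. The noises $w^{[i]}$ and $v^{[i]}$ are unknown. Each subsystem has an initial guess $\bar x^{[i]}$, and we put $w^{[i]}_{-1}=x^{[i]}_0-\bar x^{[i]}$.

To express independence of size, we consider an arbitrary nonempty family $\mathcal F$ of networks and ask for constants common to all its members. The following is assumed throughout.

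**Assumption 1.** There is $L\ge1$ such that, for every network in $\mathcal F$, every $i$ and all $\mathbf x,\mathbf z\in\mathbb X$,

$$|f^{[i]}(\mathbf x)-f^{[i]}(\mathbf z)|\le L\max_{j\in\mathcal N_i}|x^{[j]}-z^{[j]}|,\qquad |g^{[i]}(x^{[i]})-g^{[i]}(z^{[i]})|\le L|x^{[i]}-z^{[i]}|.$$

Thus the graph contains all coupling arcs, and it may contain others. For $s\ge0$ define

$$|\boldsymbol\xi|_{i,s}=\max_{j:\,d(j,i)<\infty}e^{-s\,d(j,i)}|\xi^{[j]}|.$$

This is a norm on the variables of the nodes upstream of $i$, that is, those with $d(j,i)<\infty$. For such $j$, the triangle inequality for $d$ gives

$$e^{-s\,d(j,i)}|\boldsymbol\xi|_{j,s}\le|\boldsymbol\xi|_{i,s}. \tag{2}$$

## 3 A moving horizon algorithm with finite communication speed

### 3.1 Transmission model

A message takes $1/c$ sampling periods to cross an arc, where $c\ge1$ is real. The same data can be delivered by making $\lfloor ct\rfloor-\lfloor c(t-1)\rfloor$ exchanges between times $t-1$ and $t$. Computation time is neglected.

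We call a pair $(j,k)$ a *site*. Its datum is $(y^{[j]}_k,u^{[j]}_{k-1})$ if $k\ge1$, and $(y^{[j]}_0,\bar x^{[j]})$ if $k=0$. Its noise level is

$$\nu^{[j]}_k=\max\{|w^{[j]}_{k-1}|,|v^{[j]}_k|\}.$$

The sites whose data can reach $i$ by time $t$ form the cone

$$\Gamma(i,t)=\{(j,k):0\le k\le t,\ d(j,i)\le c(t-k)\}.$$

If $(j,k)\in\Gamma(i,t)$, then $\Gamma(j,k)\subseteq\Gamma(i,t)$. Since $c\ge1$, the cone also contains $(l,k-1)$ for every $l\in\mathcal N_j$ when $k\ge1$. The state equations on a cone therefore involve no state outside it.

An *estimator of speed $c$* is any rule that computes $\hat x^{[i]}_t$ from the model of the network and the data on $\Gamma(i,t)$. Its memory, computation and message size are unrestricted. The scheme PMHE1 of [2] has speed one. The two all-to-all schemes have speed one on the complete graph.

### 3.2 The local estimation problem

Fix a horizon $N\ge1$, a discount $\rho\in(0,1)$ and a weight $G>0$. Let $\Gamma_N(i,t)$ be the part of $\Gamma(i,t)$ with $k\ge t-N$. At time $t$, subsystem $i$ chooses states $z^{[j]}_k\in\mathbb X_j$ on $\Gamma_N(i,t)$ to minimize

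$$J(z)=\max\Big\{\max_{k<t}\rho^{t-k}|z^{[j]}_k-\hat x^{[j]}_k|,\ \ 2G\max_{k>t-N}\max\{|\hat w^{[j]}_{k-1}|,|\hat v^{[j]}_k|\}\Big\}. \tag{3}$$

The maxima run over sites of $\Gamma_N(i,t)$. Here $\hat x^{[j]}_k$ is the estimate that $j$ produced at time $k$, and

$$\hat w^{[j]}_{k-1}=z^{[j]}_k-f^{[j]}(\mathbf z_{k-1})-u^{[j]}_{k-1}\ \ (k\ge1),\qquad \hat w^{[j]}_{-1}=z^{[j]}_0-\bar x^{[j]},\qquad \hat v^{[j]}_k=y^{[j]}_k-g^{[j]}(z^{[j]}_k).$$

The cost is continuous and coercive on a nonempty closed set, so a minimizer exists. Subsystem $i$ selects one and keeps only $\hat x^{[i]}_t=z^{[i]}_t$. We call this algorithm PMHE$(c)$. It has speed $c$ because the cones are nested.

## 4 Convergence properties and the critical speed

**Definition 1.** An estimator is *scalable*, with rate $\rho\in(0,1)$ and gain $\gamma$, if

$$|x^{[i]}_t-\hat x^{[i]}_t|\le\gamma\max_{j\in\mathcal V,\ 0\le k\le t}\rho^{t-k}\nu^{[j]}_k \tag{4}$$

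for all networks in $\mathcal F$, all $i$ and $t$, and all signals satisfying (1).

For two sequences $\mathbf x_k,\mathbf z_k\in\mathbb X$, define the *mismatch* by $\Delta^{[j]}_0=|x^{[j]}_0-z^{[j]}_0|$ and, for $k\ge1$,

$$\Delta^{[j]}_k=\max\big\{|x^{[j]}_k-f^{[j]}(\mathbf x_{k-1})-z^{[j]}_k+f^{[j]}(\mathbf z_{k-1})|,\ |g^{[j]}(x^{[j]}_k)-g^{[j]}(z^{[j]}_k)|\big\}.$$

**Definition 2.** Let $s\ge0$ and $\mu>0$. The family is *$(s,\mu)$-detectable* with constant $K$ if, for all networks, all $i$ and $t$, and all such pairs of sequences,

$$|\mathbf x_t-\mathbf z_t|_{i,s}\le K\max_{0\le k\le t}\mu^{t-k}|\boldsymbol\Delta_k|_{i,s}. \tag{5}$$

The exponent $h(s)\ge-\infty$ is the infimum of $\log\mu$ over all $\mu$ for which some such $K$ exists.

Inequality (5) is the usual exponential incremental input/output-to-state stability estimate in the norm $|\cdot|_{i,s}$, with $\mu\ge1$ allowed. All upstream outputs enter it without delay. By time invariance, it can be started at any initial time.

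By (2), it suffices to check (5) with $|x^{[i]}_t-z^{[i]}_t|$ on the left. Hence (5) remains true, with the same $K$, when $s$ is decreased or $\mu$ is increased. In particular, $h$ is nondecreasing.

Assumption 1 gives $|\mathbf x_k-\mathbf z_k|_{i,s}\le Le^s|\mathbf x_{k-1}-\mathbf z_{k-1}|_{i,s}+|\boldsymbol\Delta_k|_{i,s}$. Iterating and summing a geometric series shows that

$$\text{every family is }(s,2Le^s)\text{-detectable with constant }2. \tag{6}$$

Define

$$H(c)=\sup_{s\ge0}\,(h(s)-cs).$$

If $h(s_0)<0$ for some $s_0>0$, let $c^*=\max\{1,\sup_{s>0}h(s)/s\}$, which is finite by (6) and monotonicity. Otherwise let $c^*=\infty$.

**Lemma 1.** If a scalable estimator of speed $c$ has rate $\rho$ and gain $\gamma$, then $\mathcal F$ is $(s,\rho e^{cs})$-detectable with constant $\gamma L$ for every $s\ge0$.

**Lemma 2.** Let $c\ge1$ and $0<\rho_0<\rho<1$. Suppose that $\mathcal F$ is $(s,\rho_0e^{cs})$-detectable with the same constant $K$ for all $s\ge0$. Then there are $N$ and $G$, depending only on $c,L,K,\rho_0,\rho$, with the following property. For every network, every $(i,t)$ and any two assignments $x^{[j]}_k,z^{[j]}_k\in\mathbb X_j$ on $\Gamma_N(i,t)$,

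$$|x^{[i]}_t-z^{[i]}_t|\le\max\{E/2,\ GR\}, \tag{7}$$

where, with maxima over sites of $\Gamma_N(i,t)$,

$$E=\max_{k<t}\rho^{t-k}|x^{[j]}_k-z^{[j]}_k|,\qquad R=\max_{k>t-N}\Delta^{[j]}_k.$$

The difficulty in Lemma 2 is that a small $s$ forgets the remote past but is sensitive to the missing data outside the cone. A large $s$ suppresses the missing data but magnifies the past. The proof raises $s$ in small steps while repeatedly halving the remaining time.

**Lemma 3.** If (7) holds, then PMHE$(c)$ with parameters $N,\rho,G$ satisfies

$$|x^{[i]}_t-\hat x^{[i]}_t|\le2G\rho^{-N}\max_{(j,k)\in\Gamma(i,t)}\rho^{t-k}\nu^{[j]}_k. \tag{8}$$

The local problems remain feasible, and (8) remains valid, if one adds any closed constraints that the true states and noises satisfy.

The last statement permits hard noise bounds. In [2], a recursive feasibility error led to restrictions on the constraints allowed in [1]. That difficulty does not arise here, because the neighbors' estimates enter only the cost.

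The three lemmas lead to the main result.

**Theorem 1.** Let Assumption 1 hold.

I) For every $c\ge1$, the following are equivalent.

- (a) A scalable estimator of speed $c$ exists.
- (b) There are $\rho_0\in(0,1)$ and $K$ such that $\mathcal F$ is $(s,\rho_0e^{cs})$-detectable with constant $K$ for all $s\ge0$.
- (c) PMHE$(c)$ is scalable for one choice of $N,\rho,G$ common to the family.

II) For $c>1$, these statements are also equivalent to $H(c)<0$, and to $c>c^*$. When they hold, no scalable estimator of speed $c$ has a rate below $e^{H(c)}$, and PMHE$(c)$ attains every rate in $(e^{H(c)},1)$.

**Remark 1.** Iterative schemes may exchange the newest measurement before reporting an estimate. This enlarges the cone to $d(j,i)\le c(t-k)+r$ for a fixed $r$. The proof of Lemma 1 then gives the constant $\gamma Le^{sr}$, which has no effect on $h$. For $c>1$, such a head start changes neither the existence of a scalable estimator nor the optimal rate.

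### 4.1 Simpler conditions for linear systems

In the rest of Section 4, let $\mathbf f(\mathbf x)=\mathbf{Ax}$, $g^{[i]}(x)=C^{[i]}x$, $p_i\le n_i$ and $\mathbb X_i=\mathbb R^{n_i}$. Put $\mathbf C=\mathrm{diag}(C^{[i]})$. Conditions sufficient for scalability remain sufficient when state constraints are added, since (5) is then required for fewer sequences.

For complex $\lambda\ne0$, define the weighted Hautus margins

$$\delta(\lambda,s)=\inf\ \max\big\{|(I-\mathbf A/\lambda)\boldsymbol\xi|_{i,s},\ |\mathbf C\boldsymbol\xi|_{i,s}\big\},\qquad \delta_c=\inf_{s\ge0,\ |\lambda|\ge e^{cs}}\delta(\lambda,s).$$

The first infimum is over all networks, all $i$ and all complex $\boldsymbol\xi$ with $|\boldsymbol\xi|_{i,s}=1$.

We say that an estimator has *noise gain* at most $\gamma$ if (4) holds with $\rho=1$ whenever $\mathbf u=0$ and $\bar{\mathbf x}=0$. This requirement does not include convergence.

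**Theorem 2.** For an unconstrained linear family and $c\ge1$:

I) Every estimator of speed $c$ has noise gain at least $1/\delta_c$. In particular, no finite gain is possible if $\delta_c=0$.

II) A scalable estimator of speed $c$ exists if and only if $\delta_c>0$.

III) $h(s)=\sup\{\log|\lambda|:\delta(\lambda,s)=0\}$, with $\sup\emptyset=-\infty$.

The next bound uses only unweighted quantities. Let $\bar\delta=\inf_{|\lambda|\ge1}\delta(\lambda,0)$ be the ordinary detectability margin in the maximum norm. Let $\kappa>0$ bound $\|\tilde{\mathbf A}\|$ on $\mathcal F$, where $\tilde{\mathbf A}$ is $\mathbf A$ without its diagonal blocks. Let

$$\chi=\limsup_{t\to\infty}t^{-1}\log\sup_{\mathcal F}\|\mathbf A^t\|.$$

**Corollary 1.** If all links are bidirectional and $\bar\delta>0$, then

$$c^*\le1+\frac{\max\{\chi,0\}}{\log(1+\bar\delta/\kappa)}.$$

In particular, if $\chi\le0$, every speed $c>1$ suffices, however strong the coupling.

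The same threshold governs the mean square error on graphs of subexponential growth. Let $V(r)$ be the largest number of nodes $j$ with $d(j,i)\le r$, over all networks and all $i$.

**Corollary 2.** Suppose that $n_i\le\bar n$ on $\mathcal F$, that $r^{-1}\log V(r)\to0$, and that $c^*<\infty$. Let $\mathbf u=0$ and $\bar{\mathbf x}=0$, and let all components of the initial state and the noises be independent standard Gaussian variables. If $c>c^*$, then PMHE$(c)$ can be tuned so that $\mathbb E|x^{[i]}_t-\hat x^{[i]}_t|^2$ is bounded over networks, nodes and times. If $1\le c<c^*$, this quantity is unbounded for every measurable estimator of speed $c$.

### 4.2 Homogeneous lattices

Let $\mathcal F$ consist of the tori $(\mathbb Z/m\mathbb Z)^D$, $m\ge3$, with bidirectional nearest-neighbor links and

$$(\mathbf{Ax})^{[l]}=\sum_{|q|_1\le1}A_qx^{[l+q]},\qquad C^{[l]}=C.$$

Here $|q|_1=\sum_a|q_a|$, and the matrices $A_q,C$ do not depend on $m$. For $\zeta\in(\mathbb C\setminus\{0\})^D$, put

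$$A(\zeta)=\sum_qA_q\zeta^q,\qquad s_\zeta=\max_a\big|\log|\zeta_a|\big|.$$

Call $(\lambda,\zeta)$, with $\lambda\ne0$, a *hidden wave* if $A(\zeta)\xi_0=\lambda\xi_0$ and $C\xi_0=0$ for some $\xi_0\neq0$. On the infinite lattice, $\lambda^t\zeta^l\xi_0$ is then a solution with zero output. It has growth exponent $\log|\lambda|$ and steepness $s_\zeta$.

**Theorem 3.** For this family, $H(c)=\sup(\log|\lambda|-cs_\zeta)$, the supremum being over hidden waves. For $c>1$, a scalable estimator exists if and only if $\log|\lambda|<cs_\zeta$ for every hidden wave. Hence

$$c^*=\max\Big\{1,\ \sup_{\text{hidden},\ |\lambda|\ge1}\frac{\log|\lambda|}{s_\zeta}\Big\},$$

where the ratio is read as $\infty$ if $s_\zeta=0$.

If $c\ge1$ and a hidden wave has $\log|\lambda|>cs_\zeta$, then every estimator of speed $c$ on the torus of side $m\ge4$ has noise gain at least

$$\frac1{1+L}\exp\Big[\Big(\frac{\log|\lambda|}{c}-s_\zeta\Big)\big(\lfloor m/2\rfloor-2\big)\Big]. \tag{9}$$

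Messages must therefore outrun every growing wave that the sensors cannot see. In the following two examples, on rings, each subsystem has state $(a,b)$ and is locally observable, as assumed in [2]. Noise terms are omitted from the equations.

**Example 1.** Let $\lambda_0>1$ and $0<\kappa\ne1$, and take

$$a^{[i]}_{t+1}=\lambda_0a^{[i]}_t,\qquad b^{[i]}_{t+1}=a^{[i]}_t-\kappa a^{[i+1]}_t,\qquad y^{[i]}_t=b^{[i]}_t.$$

The only hidden wave is $(\lambda_0,1/\kappa)$, so $c^*=\max\{1,\log\lambda_0/|\log\kappa|\}$. The demanding case is intermediate coupling, with $\kappa$ near one. For $\lambda_0=1.1$ and $\kappa=0.99$, one gets $c^*\approx9.48$. Ten exchanges per period give a scalable estimator. With nine, the noise gain of every estimator grows at least exponentially with the size of the ring.

As $\kappa\uparrow1$, this example also attains the order $1/\bar\delta$ in Corollary 1. Indeed, a unit vector with Hautus residual $\eta$ has $\eta\ge1/2$ if $|\lambda|\ge2\|\mathbf A\|$. Otherwise it satisfies $|\mathbf b|\le\eta$ and $(1-\kappa)|\mathbf a|\le2|\lambda|\eta$. Thus $\bar\delta\ge(1-\kappa)/(4\|\mathbf A\|)$.

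**Example 2.** Take $a^{[i]}_{t+1}=a^{[i-1]}_t$, $b^{[i]}_{t+1}=a^{[i]}_t$ and $y^{[i]}_t=b^{[i]}_t$. There is no hidden wave, so every $c>1$ allows every rate.

Now let $c=1$, $r=\lfloor m/2\rfloor$ and $t\ge r$. Unit disturbances on $a$ at the sites $(i-\tau,t-\tau)$, $0\le\tau<r$, give $a^{[i]}_t=r$. Their outputs up to time $t$ occur at the sites $(i-\tau,t-\tau+1)$, $1\le\tau<r$, which lie outside $\Gamma(i,t)$. Every estimator of speed one therefore has noise gain at least $\lfloor m/2\rfloor$. This shows that the uniformity in $s$ in Theorem 1(I) cannot be dropped at $c=1$.

## 5 Algorithmic summary

**Offline design.** Choose $c>c^*$ and $\rho\in(e^{H(c)},1)$. If condition (b) of Theorem 1 holds at $c=1$, one may instead take $c=1$ and $\rho\in(\rho_0,1)$. Then choose $N$ and $G$ satisfying (7), for instance from the proof of Lemma 2.

For a linear model, (7) can also be certified locally. For $t=0,\dots,N$, maximize each component of $x^{[i]}_t-z^{[i]}_t$ subject to $E\le2$ and $R\le1/G$, and check that the value is at most one. These are linear programs involving only the nodes within $cN$ hops of $i$.

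**Online estimation.** At each time $t$, subsystem $i$

- collects the data and the earlier estimates on $\Gamma_N(i,t)$;
- minimizes (3) and stores $\hat x^{[i]}_t$;
- sends out its new datum and estimate, which are relayed for at most $\lfloor cN\rfloor$ hops.

If degrees and local dimensions are bounded on $\mathcal F$, so are the sizes of the messages, the memories and the local problems.

## 6 Discussion and conclusions

The communication needed for size-independent partition-based estimation is determined by centralized detectability in exponentially weighted norms. Above one hop per period, this gives the exact threshold $c^*$ and the whole trade-off between speed and convergence rate. In particular, the optimal logarithmic rate $H(c)$ is convex in $c$. Since $c^*$ depends on the partition and the graph but not on an algorithm, it can serve as an intrinsic measure of partition quality, a purpose for which [2] proposed an algorithm-dependent index.

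Speeds below one and outputs that depend directly on several subsystems have not been treated. Unlike the problems in [2], problem (3) contains states of nearby subsystems. Its horizon is independent of the size of the network, but the value supplied by the proof can be very large. For nonlinear systems the problem may be nonconvex, and $h$ may be hard to evaluate. The smallest message size that suffices near $c^*$ is not determined here.

## Appendix A. Power series

The following known fact, of Bochner–Phillips type [17], is needed only for the linear results. We include its standard proof.

**Lemma 4.** Let $\mathfrak B$ be a complex Banach algebra with unit, and let $P_1,P_2$ be polynomials with coefficients in $\mathfrak B$. Suppose that for each $|\omega_0|\le1$ there are $b_1,b_2\in\mathfrak B$ with $b_1P_1(\omega_0)+b_2P_2(\omega_0)=1$. Then $B_1P_1+B_2P_2=1$ for some power series $B_1,B_2$ with absolutely summable coefficients in $\mathfrak B$.

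**Proof of Lemma 4.** Let $\mathfrak A$ be the Banach algebra of these series. If the claim fails, $P_1$ and $P_2$ lie in a maximal left ideal $\mathfrak M$, which is closed. Multiplication by the variable $\omega$ has norm at most one on $\mathfrak A/\mathfrak M$. Take $\omega_0$ in its spectrum.

The map $\omega-\omega_0$ is not bijective, and its kernel and range are submodules of the simple module $\mathfrak A/\mathfrak M$. So it is zero, that is, $(\omega-\omega_0)\mathfrak A\subseteq\mathfrak M$. Since $\omega-\omega_0$ divides $P_a-P_a(\omega_0)$, both $P_1(\omega_0)$ and $P_2(\omega_0)$ lie in $\mathfrak M$. Then $1\in\mathfrak M$, a contradiction. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** Fix $\mathbf x,\mathbf z$ and $(i,t)$. First let the true state be $\mathbf z$, with $\bar{\mathbf x}=\mathbf z_0$, $\mathbf u_k=\mathbf z_{k+1}-\mathbf f(\mathbf z_k)$ and exact outputs. All noise levels vanish, so (4) gives $\hat x^{[i]}_t=z^{[i]}_t$.

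Next let the true state be $\mathbf x$. On $\Gamma(i,t)$ keep the data just used. Elsewhere use the data constructed in the same way from $\mathbf x$. The estimate at $(i,t)$ does not change. The noise level is zero outside the cone and at most $L\Delta^{[j]}_k$ inside it. Since $e^{s(c(t-k)-d(j,i))}\ge1$ on the cone,

$$|x^{[i]}_t-z^{[i]}_t|\le\gamma L\max_{\Gamma(i,t)}\rho^{t-k}\Delta^{[j]}_k\le\gamma L\max_k(\rho e^{cs})^{t-k}|\boldsymbol\Delta_k|_{i,s}.$$

By (2), this proves (5). ∎

**Proof of Lemma 2.** We may assume $K\ge1$. Put

$$\theta=\rho_0/\rho,\qquad L'=L/\rho,\qquad \sigma=\frac{\log(1/\theta)}{4c},\qquad \eta_\tau=\lfloor c\tau\rfloor+1-c\tau>0,$$

and let $\beta(s)=\sup_{\tau=0,1,\dots}\theta^\tau e^{-s\eta_\tau}$. Each term tends to zero as $s\to\infty$ and is bounded by $\theta^\tau$, so $\beta(s)\to0$. Choose positive integers $m,n$ with

$$KL'\beta(m\sigma)\le\tfrac12,\qquad K^2L'\theta^n\le\tfrac12. \tag{10}$$

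In particular, $K\theta^{n/2}\le1$. Set

$$N=2^mn,\qquad Q=e^{cm\sigma N},\qquad G=\max\{KQ,\ NL^N\}.$$

If $t<N$, then $R$ also bounds the initial differences on the cone. Iterating Assumption 1 inside the cone gives $|x^{[i]}_t-z^{[i]}_t|\le NL^NR$, which proves (7). Assume from now on that $t\ge N$.

*Step 1: extension outside the cone.* At each remaining site with $t-N\le k\le t$, give $x$ and $z$ a common value in $\mathbb X_j$. The mismatch on the cone is unchanged for $k>t-N$, so it is at most $R$ there.

At a site $(j,t-\tau)$ outside the cone, with $\tau<N$, the two states agree. Its mismatch is therefore

$$|f^{[j]}(\mathbf x_{t-\tau-1})-f^{[j]}(\mathbf z_{t-\tau-1})|\le L\rho^{-\tau-1}E.$$

Such a site has $d(j,i)\ge c\tau+\eta_\tau$. Consequently, for $0\le s\le m\sigma$ and $0\le\tau<N$,

$$(\rho e^{cs})^\tau|\boldsymbol\Delta_{t-\tau}|_{i,s}\le\max\{QR,\ L'Ee^{-s\eta_\tau}\}. \tag{11}$$

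*Step 2: the weighted estimates.* Define

$$U_s(\tau)=(\rho e^{cs})^\tau|\mathbf x_{t-\tau}-\mathbf z_{t-\tau}|_{i,s}.$$

Directly from the definitions,

$$U_0(N)\le E,\qquad U_{s+\sigma}(\tau)\le e^{c\sigma\tau}U_s(\tau)=\theta^{-\tau/4}U_s(\tau). \tag{12}$$

Let $0\le\tau<T\le N$ and $0\le s\le m\sigma$. Apply (5), with $\mu=\rho_0e^{cs}$, from time $t-T$ to time $t-\tau$. Multiplying by $(\rho e^{cs})^\tau$ and using (11) gives

$$U_s(\tau)\le K\max\Big\{\theta^{T-\tau}U_s(T),\ \ QR,\ \ L'E\max_{\tau\le\tau'<T}\theta^{\tau'-\tau}e^{-s\eta_{\tau'}}\Big\}. \tag{13}$$

*Step 3: raising $s$.* Let $B=\max\{QR,L'E\}$. We claim that

$$U_{q\sigma}(N/2^q)\le KB,\qquad q=0,\dots,m. \tag{14}$$

For $q=0$ this follows from (12). Suppose it holds for some $q<m$, and put $\tau=N/2^{q+1}\ge n$. Use (13) with $T=2\tau$ and $s=(q+1)\sigma$, followed by (12):

$$U_{(q+1)\sigma}(\tau)\le K\max\{\theta^{\tau/2}U_{q\sigma}(2\tau),\ B\}\le K\max\{K\theta^{n/2}B,\ B\}=KB.$$

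This proves (14).

*Step 4: the tip of the cone.* Apply (13) once more, with $s=m\sigma$, $T=n$ and $\tau=0$. By (14) and (10),

$$|x^{[i]}_t-z^{[i]}_t|\le U_{m\sigma}(0)\le\max\{K^2\theta^nB,\ KQR,\ KL'\beta(m\sigma)E\}\le\max\{E/2,\ GR\}.\qquad∎$$

**Proof of Lemma 3.** The true trajectory $x$, restricted to $\Gamma_N(i,t)$, is feasible, also under any added constraints that it satisfies. A minimizer $z$ therefore has $J(z)\le J(x)$. The triangle inequality gives $E\le2J(x)$ and $R\le J(x)/G$. By (7),

$$|x^{[i]}_t-\hat x^{[i]}_t|\le J(x)=\max\Big\{\max_{k<t}\rho^{t-k}|x^{[j]}_k-\hat x^{[j]}_k|,\ 2G\max_{k>t-N}\nu^{[j]}_k\Big\}.$$

The second term is at most the right side of (8). So is the first, by induction on $t$, because $\Gamma(j,k)\subseteq\Gamma(i,t)$. At $t=0$ the first term is absent. ∎

**Proof of Theorem 1.** Lemma 1 gives (a)⇒(b). Lemmas 2 and 3 give (b)⇒(c), with every rate in $(\rho_0,1)$. The implication (c)⇒(a) is immediate. This proves (I).

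Let $c>1$. By Lemma 1, every achievable rate satisfies $H(c)\le\log\rho$. Conversely, suppose $H(c)<\log\rho_0<0$, and choose $\sigma>0$ with $H(c)+c\sigma<\log\rho_0$. For each integer $q\ge1$,

$$h(q\sigma)<\log\rho_0+c(q-1)\sigma.$$

By the monotonicity of (5), one constant $K_q$ then gives $(s,\rho_0e^{cs})$-detectability for all $s\in[(q-1)\sigma,q\sigma]$. For $s\ge\log(2L/\rho_0)/(c-1)$, the constant $2$ works by (6). Only finitely many $K_q$ are needed, so (b) holds with this $\rho_0$. This proves the equivalence with $H(c)<0$ and the statement on rates.

Suppose $c>c^*$, and take $s_0>0$ with $h(s_0)<0$. Then $h(s)-cs\le h(s_0)$ for $s\le s_0$, and $h(s)-cs\le-(c-c^*)s_0$ for $s\ge s_0$. Hence $H(c)<0$.

Conversely, suppose $H(c)\le-\eta<0$. Then $h(s)<0$ for small $s>0$. By (6),

$$\frac{h(s)}s\le\min\Big\{c-\frac\eta s,\ 1+\frac{\log 2L}s\Big\}.$$

The supremum of the right side over $s>0$ is less than $c$. Hence $c^*<c$. ∎

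The proof of Theorem 2 uses one more lemma.

**Lemma 5.** Consider an unconstrained linear family and a set $\mathcal S$ of pairs $(s,\mu)$ on which $e^s/\mu$ is bounded. Suppose there is $\eta\in(0,1]$ such that $\delta(\lambda,s)\ge\eta$ whenever $(s,\mu)\in\mathcal S$ and $|\lambda|\ge\mu$. Then the family is $(s,\mu)$-detectable for all $(s,\mu)\in\mathcal S$, with a common constant.

**Proof of Lemma 5.** Pad each $C^{[j]}$ with zero rows to make it square. For each network, node $i$ and pair $(s,\mu)\in\mathcal S$, consider the complex states of the nodes upstream of $i$, with norm $|\cdot|_{i,s}$. The matrices $\mathbf A$ and $\mathbf C$ act on this space, with norms at most $Le^s$ and $L$.

Let $\mathfrak B$ be the Banach algebra of uniformly bounded families of operators, one on each such space. The polynomials $P_1(\omega)=I-\omega\mathbf A/\mu$ and $P_2=\mathbf C$ have coefficients in $\mathfrak B$.

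For $|\omega_0|\le1$, each map $\boldsymbol\xi\mapsto(P_1(\omega_0)\boldsymbol\xi,P_2\boldsymbol\xi)$ is bounded below by $\eta$. The norms are weighted maximum norms. The Hahn–Banach theorem, applied to each coordinate of $\boldsymbol\xi$, therefore gives a left inverse of norm at most $1/\eta$. Lemma 4 now yields $B_1P_1+B_2P_2=I$, with absolutely summable coefficients $B_{1,\tau},B_{2,\tau}\in\mathfrak B$.

Put $\mathbf e_k=\mathbf x_k-\mathbf z_k$, $\mathbf r_0=\mathbf e_0$ and $\mathbf r_k=\mathbf e_k-\mathbf{Ae}_{k-1}$. Apply the identity to $\sum_{k\le t}\mu^{-k}\mathbf e_k\omega^k$ and compare coefficients of $\omega^t$:

$$\mathbf e_t=\sum_{\tau=0}^t\mu^\tau\big(B_{1,\tau}\mathbf r_{t-\tau}+B_{2,\tau}\mathbf{Ce}_{t-\tau}\big).$$

This gives (5) with $K=L\sum_\tau(\|B_{1,\tau}\|_{\mathfrak B}+\|B_{2,\tau}\|_{\mathfrak B})$. ∎

**Proof of Theorem 2.** (I) Let $|\lambda|\ge e^{cs}$ and $|\boldsymbol\xi|_{i,s}=1$. Let $\eta$ be the residual of $\boldsymbol\xi$, that is, the maximum in the definition of $\delta(\lambda,s)$.

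Choose a node $j$ at which $|\boldsymbol\xi|_{i,s}$ is attained. Multiply $\boldsymbol\xi$ by $e^{-sd(j,i)}$ and by a phase, so that one component of $\xi^{[j]}$ equals one. By (2), we now have $|\boldsymbol\xi|_{j,s}=1$, and the residual in $|\cdot|_{j,s}$ is at most $\eta$.

For $t\ge1$ put $\mathbf e_k=\mathrm{Re}[(k/t)\lambda^{k-t}\boldsymbol\xi]$. Then $\mathbf e_0=0$ and

$$\mathbf e_k-\mathbf{Ae}_{k-1}=\mathrm{Re}\Big[\lambda^{k-t}\Big(\frac1t\boldsymbol\xi+\frac{k-1}t(I-\mathbf A/\lambda)\boldsymbol\xi\Big)\Big].$$

For $(l,k)\in\Gamma(j,t)$ we have $|\lambda|^{k-t}e^{sd(l,j)}\le1$. On this cone, the displayed disturbance and the output $\mathbf{Ce}_k$ are thus bounded by $1/t+\eta$.

Start the plant at zero. Apply this disturbance on the cone and none elsewhere, so that the state equals $\mathbf e$ on the cone. Choose the measurement noise to cancel the output on the cone and to vanish elsewhere. Node $j$ sees the same data as for the zero trajectory, so an estimator with finite gain $\gamma$ returns zero. Hence $1\le\gamma(1/t+\eta)$. Let $t\to\infty$ and take the infimum of $\eta$.

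(II) Necessity follows from (I). Suppose $\delta_c>0$. If $\rho_0e^{cs}\le|\lambda|<e^{cs}$, moving $\lambda$ radially to modulus $e^{cs}$ changes $\mathbf A/\lambda$ by at most $L(1/\rho_0-1)$ in the weighted operator norm. For $\rho_0$ close to one, therefore, $\delta(\lambda,s)\ge\delta_c/2$ whenever $|\lambda|\ge\rho_0e^{cs}$. Lemma 5, applied to the pairs $(s,\rho_0e^{cs})$, gives condition (b) of Theorem 1.

(III) For fixed $s$, the margin is a Lipschitz function of $1/\lambda$, with value at least one at $1/\lambda=0$. If it is positive for all $|\lambda|\ge\mu$, it is bounded away from zero there. Lemma 5 then gives $h(s)\le\log\mu$.

Conversely, suppose (5) holds and $|\lambda|>\mu$. Let $|\boldsymbol\xi|_{i,s}=1$, with residual $\eta$. Apply (5) to the real and imaginary parts of $\lambda^{k-t}\boldsymbol\xi$, each paired with the zero sequence. This gives

$$1\le2K\max\{(\mu/|\lambda|)^t,\ \eta\}$$

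for all $t$. Hence $\delta(\lambda,s)\ge1/(2K)$. ∎

**Proof of Corollary 1.** On the connected component of $i$, conjugate $\mathbf A$ by $\mathrm{diag}(e^{-sd(j,i)}I)$. The distances of adjacent nodes differ by at most one, so $\mathbf A$ changes by at most $\kappa(e^s-1)$ in norm. The block-diagonal matrix $\mathbf C$ is unaffected by the weights. Thus

$$\delta(\lambda,s)\ge\bar\delta-\kappa(e^s-1)\qquad\text{for }|\lambda|\ge1.$$

By Theorem 2(III) and continuity of the margin, $h(s)<0$ for $s<s_0=\log(1+\bar\delta/\kappa)$.

The matrix $\mathbf A^t$ couples nodes at distance at most $t$, so its weighted norm is at most $e^{st}\|\mathbf A^t\|$. The variation of constants formula gives $h(s)\le s+\chi$. Hence $h(s)/s\le1+\max\{\chi,0\}/s_0$ for $s\ge s_0$. ∎

**Proof of Corollary 2.** Let $c>c^*$. Select the minimizer of (3) with least Euclidean norm, which is a measurable choice. By (8), the mean square error is at most

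$$(2G\rho^{-N})^2\sum_{\tau\ge0}2\bar nV(c\tau)\rho^{2\tau}<\infty.$$

Now suppose that some estimator of speed $c\ge1$ has mean square error at most $\gamma^2$ throughout. For each component of $x^{[i]}_t$, the conditional mean given the outputs on $\Gamma(i,t)$ is linear and does at least as well. Its error is a linear form in the noises $w^{[j]}_{k-1},v^{[j]}_k$ on the cone. The squares of its coefficients sum to at most $\gamma^2$.

This expression for the error is an algebraic identity. Evaluate it on the state sequence $\mathbf e=\mathbf x-\mathbf z$ with $\mathbf v=-\mathbf{Ce}$, for which the linear estimate is zero. The Cauchy–Schwarz inequality at each time gives

$$|e^{[i]}_t|\le\gamma L\sum_{\tau=0}^t\sqrt{2\bar nV(c\tau)}\;e^{cs\tau}|\boldsymbol\Delta_{t-\tau}|_{i,s}.$$

Since $V$ grows subexponentially, (5) holds for every $\mu>e^{cs}$. Thus $h(s)\le cs$ for all $s$. As $c^*$ is finite, its definition gives $c^*\le c$. ∎

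**Proof of Theorem 3.** We first show that $\delta(\lambda,s)=0$ if and only if there is a hidden wave $(\lambda,\zeta)$ with $s_\zeta\le s$.

Given such a wave with $|\xi_0|=1$, put

$$\xi^{[l]}=\max\{1-|l|_1/r,\,0\}\,\zeta^l\xi_0$$

on a torus of side $m>2r+2$. Then $|\boldsymbol\xi|_{0,s}=1$ and $\mathbf C\boldsymbol\xi=0$. The cutoff changes by at most $1/r$ along an arc, so the residual is at most $Le^s/(|\lambda|r)$. Letting $r\to\infty$ gives $\delta(\lambda,s)=0$.

Conversely, take unit vectors whose residuals tend to zero. Recenter them as in the proof of Theorem 2(I), translate the center to the origin, and extend them periodically to $\mathbb Z^D$. They satisfy $|\xi^{[l]}|\le e^{s|l|_1}$ and $|\xi^{[0]}|=1$. A subsequence converges pointwise to a nonzero $\boldsymbol\xi$ with the same growth bound and with $(\lambda I-\mathbf A)\boldsymbol\xi=0$, $\mathbf C\boldsymbol\xi=0$.

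The Laurent series with $\sum_q|a_q|e^{s|q|_1}<\infty$ form a commutative Banach algebra. It acts on sequences of this growth by $(a\boldsymbol\xi)^{[l]}=\sum_qa_q\xi^{[l+q]}$. Its characters are the evaluations at points $\zeta$ with $s_\zeta\le s$. By Cramer's rule, every maximal minor of

$$\begin{bmatrix}\lambda I-A(\zeta)\\ C\end{bmatrix}$$

annihilates $\boldsymbol\xi$. These minors therefore generate a proper ideal, and by Gelfand's theorem they vanish at a common character. That character gives the required hidden wave.

Theorem 2(III) now gives the formula for $H(c)$. Every hidden wave satisfies $|\lambda|\le Le^{s_\zeta}$. For $c>1$, those with $\log|\lambda|-cs_\zeta\ge-1$ consequently form a compact set. Thus $H(c)<0$ is equivalent to strict inequality for each wave. Theorem 1(II) gives the existence criterion and the formula for $c^*$.

For (9), put $s=(\log|\lambda|)/c>s_\zeta$ and $r=\lfloor m/2\rfloor-2$. Let $\xi^{[l]}=\zeta^l\xi_0$ for $|l|_1\le r$, and let it vanish elsewhere. Then $|\boldsymbol\xi|_{0,s}=1$ and $\mathbf C\boldsymbol\xi=0$. The vector $(I-\mathbf A/\lambda)\boldsymbol\xi$ is supported on $|l|_1\in\{r,r+1\}$, where its entries are at most $(1+L)e^{s_\zeta r}$ in modulus. The residual is therefore at most $(1+L)e^{-(s-s_\zeta)r}$. Applying Theorem 2(I) to this single torus gives (9). ∎
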